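\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,super,sort&compress]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\IF}{\operatorname{IF}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Yhat}{\widehat Y}
\newcommand{\lab}{^{\mathrm{lab}}}
\newcommand{\all}{^{\mathrm{all}}}
\newcommand{\cc}{^{\mathrm{CC}}}

\title{\bf A short proof of the efficiency guarantee for inference with machine learning-imputed data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\it Keywords:} Asymptotic linearity, prediction-based inference, two-phase sampling, Z-estimation

\begin{abstract}
\noindent
When an outcome is expensive to measure, a few gold-standard values can be supplemented with many machine learning predictions. Gronsbell et al.\ showed that, for general Z-estimation, the Chen--Chen estimator uses such data safely: it is asymptotically linear, never less efficient than the estimator that ignores the predictions, and optimal among weighted augmented estimators. We give a short proof of this result under the same assumptions. The main step is to apply the law of large numbers to the Taylor remainder of the estimating function, divided by the distance to the target, on the whole parameter set. This gives the root-$n$ rate and the linear expansion with no preliminary proof of consistency and no inversion of a random Jacobian. One variance identity then gives the efficiency claims. The only limit theorems used are the ordinary law of large numbers and central limit theorem. The same argument recovers the companion results on prediction-powered inference and its extensions.
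\end{abstract}

\section{Introduction}
In biobanks and health records, an outcome is often measured on a small subsample and predicted for everyone by a machine learning (ML) model. {\it Prediction-based} (PB) inference\cite{wang} seeks to gain precision from the predictions without inheriting their bias. Prediction-powered inference (\texttt{PPI})\cite{ppi} removes the bias, but it can be less precise than {\it classical inference} from the measured outcomes alone. The \texttt{PPI++},\cite{ppipp} \texttt{PSPA},\cite{pspa} and \texttt{PDC}\cite{pdc} methods address this by placing weights in the estimating equation.

Gronsbell et al.\cite{gronsbell} instead adjust the classical estimator itself, following Chen and Chen\cite{chen} (\texttt{CC}). Their main result, comprising their Proposition 2, its corollary, and their Proposition 3, gives the influence function of the \texttt{CC} estimator, its exact gain over classical inference, and its optimality over all weight matrices. Nothing is assumed about the accuracy of the predictions.

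The purpose of this paper is to prove that result more simply, including the Z-estimation theory on which it rests. First, we replace the usual two-stage argument, consistency followed by linearization, with one estimate that holds on the entire parameter set. Second, we obtain every comparison with the \texttt{CC} estimator by substitution into one identity. Third, we show that these two tools also give the remaining propositions of Gronsbell et al., including the advantage of \texttt{CC} over \texttt{PDC} in generalized linear models (GLMs).

Section~\ref{sec:setup} sets up the problem and reviews the existing proofs. Section~\ref{sec:z} treats a single Z-estimator, and Section~\ref{sec:cc} states the main result and its companions. Section~\ref{sec:lit} gives the origins of the ideas we use, and Section~\ref{sec:disc} concludes. All proofs are in the Appendix; the main result needs only Sections~\ref{app:assump}--\ref{app:cc}.

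\section{Problem set-up}\label{sec:setup}
\subsection{Notation \& parameter of interest}
Let $Y$ be the outcome, $X$ the covariates, and $\Yhat=\hat f(Z)$ the prediction of a fixed ML model. We have $n$ independent copies of $(R,Y,X,Z)$, in which $Y$ is seen only if $R=1$. The indicator $R$ is independent of $(Y,X,Z)$ and has mean $\pi\in(0,1)$. Write $\Pn$ for the sample average, and put
\[
\pi_n=\Pn R,\qquad \xi=R/\pi-1,\qquad \kappa=\Var(\xi)=\pi^{-1}-1 .
\]
Given an estimating function $\phi$ with values in $\mathbb R^q$, the target $\beta^*\in\mathbb R^q$ solves $\E\phi(Y,X;\beta)=0$, and its imputed counterpart $\gamma^*$ solves $\E\phi(\Yhat,X;\gamma)=0$. Set
\begin{align*}
u&=\phi(Y,X;\beta^*), & A&=-\{\E\,\partial_\beta\phi(Y,X;\beta^*)\}^{-1}, & C_{12}&=\Cov(u,v),\\
v&=\phi(\Yhat,X;\gamma^*), & B&=-\{\E\,\partial_\gamma\phi(\Yhat,X;\gamma^*)\}^{-1}, & C_{22}&=\Var(v),
\end{align*}
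and let $K=C_{12}C_{22}^{-1}$ be the coefficient in the regression of $u$ on $v$. Conditions C.1--C.7 of Gronsbell et al., listed in Appendix~\ref{app:assump}, are in force for $\phi$ throughout.

Norms are Euclidean for vectors and spectral for matrices. For two estimators of $\beta^*$, $\Delta_{\Var}(\hat\beta_1,\hat\beta_2)$ is the asymptotic variance of $n^{1/2}(\hat\beta_1-\beta^*)$ minus that of $n^{1/2}(\hat\beta_2-\beta^*)$. For random $\rho_n>0$, $o_p(\rho_n)$ means $\rho_n\,o_p(1)$, and similarly for $O_p$.

\subsection{The estimators}
The classical estimator $\hat\beta\lab$ and the auxiliary estimators $\hat\gamma\lab$ and $\hat\gamma\all$ solve, respectively,
\begin{equation}\label{eq:three}
\Pn[(1+\xi)\phi(Y,X;\beta)]=0,\quad
\Pn[(1+\xi)\phi(\Yhat,X;\gamma)]=0,\quad
\Pn\phi(\Yhat,X;\gamma)=0 .
\end{equation}
Using $1+\xi=R/\pi$ in place of $R/\pi_n$ does not change the roots. For a random $q\times q$ matrix $\widehat V$, the weighted augmented estimator is
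\[
\tilde\beta(\widehat V)=\hat\beta\lab-\widehat V(\hat\gamma\lab-\hat\gamma\all).
\]
The \texttt{CC} estimator is $\hat\beta\cc=\tilde\beta(\widehat A\,\widehat W\cc)$, where $\widehat A$ and $\widehat W\cc$ are any consistent estimators of $A$ and $W\cc=KB^{-1}$.

\subsection{Existing proofs}\label{sec:existing}
Most of the work lies in linearizing the roots of \eqref{eq:three}. The short arguments of Kluger et al.\cite{kluger} (Propositions 2.1 and 2.2) and Zou et al.\cite{zou} (Theorem 2.1) take such expansions as a hypothesis, to be verified separately. Gronsbell et al.\ verify them by the standard route,\cite{newey} which consists of
\begin{enumerate}
\item[(i)] a uniform law of large numbers for the estimating function;
\item[(ii)] a consistency theorem for extremum estimators;
\item[(iii)] a second uniform law, for the Jacobian; and
\item[(iv)] a mean value expansion, followed by convergence and inversion of the sample Jacobian at random intermediate points.
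\end{enumerate}
Another textbook route\cite{vdv} keeps (i) and (ii) and replaces (iii) and (iv) with empirical process theory. The proof below has a single uniform law, which is proved where it is used, and it omits (ii) and (iv).

\section{Asymptotic analysis of a Z-estimator}\label{sec:z}
Let $\Theta\subset\mathbb R^q$ be compact, and let $\psi:\Theta\to\mathbb R^q$ be a random function determined by one observation. Call $\psi$ {\it tame at} $\theta^*\in\Theta$ if $\E\|\psi(\theta^*)\|^2<\infty$ and, almost surely, $\psi$ is continuous on $\Theta$, has a derivative $\dot\psi$ at $\theta^*$, and satisfies
\begin{equation}\label{eq:tame}
\|\dot\psi\|\le L,\qquad \|\psi(\theta)-\psi(\theta^*)\|\le L\|\theta-\theta^*\|\quad\text{for all }\theta\in\Theta,
\end{equation}
where $L$ is an integrable random variable. Tameness is preserved by sums and by multiplication by bounded random matrices that do not depend on $\theta$.

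\begin{prop}[Asymptotic linearity of a root]\label{prop:z}
Let $\psi$ be tame at $\theta^*$. Suppose that $\theta^*$ is the unique zero of $\Psi=\E\psi$ in $\Theta$ and that $J=\E\dot\psi$ is nonsingular. If an estimator $\hat\theta\in\Theta$ satisfies $\Pn\psi(\hat\theta)=o_p(\rho_n)$, where $\rho_n=n^{-1/2}+\|\hat\theta-\theta^*\|$, then
\[
\hat\theta-\theta^*=-J^{-1}\Pn\psi(\theta^*)+o_p(n^{-1/2}).
\]
\end{prop}

Consistency of $\hat\theta$ is not assumed. As $\theta$ moves away from $\theta^*$, the population equation changes by at least a fixed multiple of $\|\theta-\theta^*\|$, while the sampling error changes by only $o_p(1)\|\theta-\theta^*\|$. Both statements hold at all distances. The same comparison therefore excludes distant roots and locates the nearby ones.

\section{The \texttt{CC} estimator}\label{sec:cc}
For a mean-zero, square-integrable function $\omega$ of $(\Yhat,X)$, the augmented inverse probability weighting influence function\cite{robins} is
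\begin{equation}\label{eq:if}
\IF(\omega)=A\Big\{u\frac R\pi+\omega\Big(1-\frac R\pi\Big)\Big\}=A\{u+\xi(u-\omega)\}.
\end{equation}
We say that $\hat\beta$ {\it has augmenting function} $\omega$ if $\hat\beta-\beta^*=\Pn\IF(\omega)+o_p(n^{-1/2})$. In that case $n^{1/2}(\hat\beta-\beta^*)$ is asymptotically normal with mean zero and variance $\Sigma(\omega)=\Var\{\IF(\omega)\}$, by the central limit theorem.

\begin{prop}[Asymptotic linearity of augmented estimators]\label{prop:cc}
If $\widehat V$ converges in probability to a constant matrix $V$, then $\tilde\beta(\widehat V)$ has augmenting function $A^{-1}VBv$. In particular, $\hat\beta\lab$ has augmenting function $0$, and $\hat\beta\cc$ has augmenting function $Kv=W\cc Bv$.
\end{prop}

\begin{prop}[Excess variance over $\hat\beta\cc$]\label{prop:excess}
If $\Cov(u-Kv,\omega)=0$, and in particular if $\omega=Mv$ for a constant matrix $M$, then
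\begin{equation}\label{eq:excess}
\Sigma(\omega)-\Sigma(Kv)=\kappa\,A\Var(\omega-Kv)A\T\succeq0 .
\end{equation}
\end{prop}

The two efficiency claims are special cases of \eqref{eq:excess}. Together with Proposition~\ref{prop:cc}, they make up the main result of Gronsbell et al.

\begin{corollary}[Efficiency of $\hat\beta\lab$ vs.\ $\hat\beta\cc$]\label{cor:lab}
We have
\[
\Delta_{\Var}(\hat\beta\lab,\hat\beta\cc)=(\pi^{-1}-1)\,AC_{12}C_{22}^{-1}C_{12}\T A\T\succeq0 .
\]
This gain is nonzero if and only if $C_{12}\ne0$.
\end{corollary}

\begin{corollary}[Optimality among augmented estimators]\label{cor:opt}
If $\widehat V$ converges in probability to a constant matrix, then $\Delta_{\Var}(\tilde\beta(\widehat V),\hat\beta\cc)\succeq0$.
\end{corollary}

\subsection{Relationship to \texttt{PPI} and its extensions}\label{sec:ppi}
Let $\hat\beta(\widehat W)$ solve the weighted estimating equation
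\begin{equation}\label{eq:ppi}
\Pn\Big[\frac R{\pi_n}\phi(Y,X;\beta)\Big]-\widehat W\,\Pn\Big[\Big(\frac R{\pi_n}-1\Big)\phi(\Yhat,X;\beta)\Big]=0,
\end{equation}
where $\widehat W$ converges in probability to a constant matrix $W$. Put
\[
s=\phi(\Yhat,X;\beta^*)-\E\phi(\Yhat,X;\beta^*),\qquad D_{12}=\Cov(u,s),\qquad D_{22}=\Var(s).
\]
In the formulation of Gronsbell et al., \texttt{PPI} has $W=I$, \texttt{PPI++} a scalar $W$, \texttt{PSPA} a diagonal $W$, and \texttt{PDC} has $W=D_{12}D_{22}^{-1}$. The next statement contains their Propositions 1 and 4.

\begin{prop}[Asymptotic linearity of $\hat\beta(\widehat W)$]\label{prop:ppi}
The estimator $\hat\beta(\widehat W)$ has augmenting function $Ws$. Consequently, it is consistent and
\[
\Delta_{\Var}(\hat\beta\lab,\hat\beta(\widehat W))=\kappa\,A\big(D_{12}W\T+WD_{12}\T-WD_{22}W\T\big)A\T .
\]
\end{prop}

For \texttt{PDC}, the matrix in parentheses is $D_{12}D_{22}^{-1}D_{12}\T$. For \texttt{PPI}, it is $D_{12}+D_{12}\T-D_{22}$, the symmetric part of the expression $2D_{12}-D_{22}$ given by Gronsbell et al. Their Proposition 5 is the \texttt{PDC} case of one more substitution into \eqref{eq:excess}.

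\begin{corollary}[Efficiency of $\hat\beta\cc$ vs.\ $\hat\beta(\widehat W)$ for GLMs]\label{cor:glm}
Suppose that $\phi(y,x;\beta)=x\{y-g(x\T\beta)\}$, $\E(Y\mid X)=g(X\T\beta^*)$, and $\E(\Yhat\mid X)=g(X\T\gamma^*)$. Then, for every $W$,
\[
\Delta_{\Var}(\hat\beta(\widehat W),\hat\beta\cc)=\kappa\,A\Var(Ws-Kv)A\T\succeq0 .
\]
\end{corollary}

\section{Related literature}\label{sec:lit}
The \texttt{CC} estimator and its properties for GLMs are due to Chen and Chen,\cite{chen} and the formulation proved here is that of Gronsbell et al.\cite{gronsbell} Our argument draws on two older bodies of work.

\subsection{Asymptotics of estimating equations}
Comparing a linear lower bound on $\|\Psi\|$ with a sampling error of smaller order is the method of Huber\cite{huber} and of Pakes and Pollard.\cite{pakes} They use it near the target, once consistency is available. A local condition on difference quotients also appears in the notes of Han\cite{han} (Corollary 7.1). Expressing differentiability as the continuity of a quotient goes back to Weierstrass and Carath\'eodory,\cite{kuhn} and our finite-net argument is the usual proof of the uniform law of large numbers.\cite{jennrich} The simplification here comes from applying that argument to the remainder quotient on all of $\Theta$, which makes the method of Huber global. Given how elementary this step is, it may well have been used in other contexts.

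Fixed-point arguments\cite{yuan,kuchibhotla} also avoid a separate consistency proof. They produce a root near the target, but do not by themselves exclude other roots. Convexity arguments\cite{hjort} are global, but require a convex loss, which C.1--C.7 do not provide.

\subsection{Two-phase sampling and projection}
The last expression in \eqref{eq:if} separates the error of the full sample from the error due to labeling a subsample. The resulting variance formula, \eqref{eq:twophase} below, is classical in two-phase sampling\cite{cochran} and missing data theory.\cite{robins} Lee and Kim\cite{lee} state it for \texttt{PPI}, and Mozer\cite{mozer} traces \texttt{PPI} to survey estimators. Gronsbell et al.\ already interpret $Kv$ as a projection and prove optimality by an orthogonality calculation, and Xu et al.\cite{xu} use projections onto general bases. Removing $R$ first reduces that calculation to ordinary least squares, so the classical, augmented, and GLM comparisons no longer need separate proofs.

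\section{Discussion}\label{sec:disc}
The efficiency guarantee for the \texttt{CC} estimator follows from one linearization and one Pythagorean identity. The proof uses C.4--C.6 only to establish tameness, which asks for a derivative at a single point. It therefore also covers, for example, Huber's regression score, with $L=\|X\|^2$, provided that $\E\|X\|^2<\infty$, the residuals at $\beta^*$ and $\gamma^*$ have no atoms at the clipping points, and the remaining conditions hold. Like the original result, it does not cover discontinuous scores, such as that of quantile regression, or labeling that depends on the data.

\appendix
\section{Appendix: Theoretical results}

\subsection{Basic assumptions}\label{app:assump}
The conditions of Gronsbell et al.\ are as follows.
\begin{enumerate}
\item[C.1] The vectors $u$, $v$, and $\phi(\Yhat,X;\beta^*)$ have finite second moments.
\item[C.2] The parameter sets $\Theta_\beta\ni\beta^*$ and $\Theta_\gamma\ni\gamma^*$ are compact.
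\item[C.3] The zeros $\beta^*$ of $\E\phi(Y,X;\cdot)$ and $\gamma^*$ of $\E\phi(\Yhat,X;\cdot)$ are unique.
\item[C.4] Almost surely, $\phi(Y,X;\cdot)$ and $\phi(\Yhat,X;\cdot)$ are continuously differentiable.
\item[C.5] At all parameter values, both are bounded in norm by an integrable $d_0(Y,\Yhat,X)$.
\item[C.6] At all parameter values, their Jacobians are bounded in norm by an integrable $d_1(Y,\Yhat,X)$.
\item[C.7] The mean Jacobians that define $A$ and $B$ are nonsingular.
\end{enumerate}
We keep three conventions that are implicit in their paper. The estimators lie in the parameter sets and solve their equations, at least with probability tending to one; any measurable choice of roots is allowed. The matrix $C_{22}$ is nonsingular, as the definition of $\hat\beta\cc$ requires. Finally, C.4 and C.6 apply along segments from the target, as their mean value expansion requires. We need this only for segments ending at parameter values within some fixed distance $r>0$ of the target. Such segments stay in the parameter set if, for instance, the set is convex or the target is an interior point.

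Within distance $r$ of the target, integrating the Jacobian along the segment gives \eqref{eq:tame} with $d_1$. At greater distances, C.5 gives the increment bound with $2d_0/r$. Hence $\phi(Y,X;\cdot)$ is tame at $\beta^*$ and $\phi(\Yhat,X;\cdot)$ is tame at $\gamma^*$, with $L=d_1+2d_0/r$. Likewise $\phi(\Yhat,X;\cdot)$, viewed on $\Theta_\beta$, is tame at $\beta^*$; this is needed only for Section~\ref{sec:ppi}.

\subsection{Result for a Z-estimator}\label{app:z}
\begin{proof}[Proof of Proposition~\ref{prop:z}]
Translate so that $\theta^*=0$. Define $Q$ by $Q(0)=0$ and
\begin{equation}\label{eq:Q}
\psi(\theta)=\psi(0)+\dot\psi\,\theta+\|\theta\|\,Q(\theta).
\end{equation}
By tameness, $Q$ is continuous on all of $\Theta$, including at $0$, and $\|Q\|\le2L$. So $\bar Q=\E Q$ is continuous by dominated convergence, $\bar Q(0)=0$, and
\begin{equation}\label{eq:Psi}
\Psi(\theta)=J\theta+\|\theta\|\,\bar Q(\theta).
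\end{equation}
Since $J$ is nonsingular, $\|\Psi(\theta)\|/\|\theta\|$ is bounded away from zero for $\theta\neq0$ in a small open ball about $0$. On the rest of $\Theta$, which is compact, this ratio is continuous and positive. Thus there is a $c>0$ with
\begin{equation}\label{eq:lower}
\|\Psi(\theta)\|\ge c\|\theta\|\quad\text{for all }\theta\in\Theta .
\end{equation}

Let $m_\delta$ be the maximum of $\|Q(\theta)-Q(\theta')\|$ over $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\le\delta$, and let $N\subset\Theta$ be a finite $\delta$-net. By the triangle inequality and the law of large numbers,
\[
\sup_{\Theta}\|\Pn Q-\bar Q\|\le\Pn m_\delta+\E m_\delta+\max_{N}\|\Pn Q-\bar Q\|=2\E m_\delta+o_p(1).
\]
As $\delta\to0$ we have $\E m_\delta\to0$, because $Q$ is uniformly continuous and $m_\delta\le4L$. The supremum is therefore $o_p(1)$.

Now average \eqref{eq:Q} over the sample, subtract \eqref{eq:Psi}, and evaluate at $\hat\theta$. Since $\Pn\dot\psi-J=o_p(1)$, rearranging gives
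\begin{equation}\label{eq:key}
\Psi(\hat\theta)+\Pn\psi(0)=\Pn\psi(\hat\theta)-(\Pn\dot\psi-J)\hat\theta-\|\hat\theta\|\,(\Pn Q-\bar Q)(\hat\theta)=o_p(\rho_n).
\end{equation}
The central limit theorem gives $\Pn\psi(0)=O_p(n^{-1/2})$. By \eqref{eq:lower} and \eqref{eq:key}, $\{c-o_p(1)\}\rho_n\le O_p(n^{-1/2})$, so $\rho_n=O_p(n^{-1/2})$. Then $\bar Q(\hat\theta)=o_p(1)$, and \eqref{eq:Psi} turns \eqref{eq:key} into $J\hat\theta+\Pn\psi(0)=o_p(n^{-1/2})$.
\end{proof}

\subsection{Results for \texttt{CC}}\label{app:cc}
\begin{proof}[Proof of Proposition~\ref{prop:cc}]
The factor $1+\xi$ is bounded, has mean one, and is independent of $(Y,X,Z)$. Multiplying by it preserves tameness, means, and mean Jacobians. By C.3 and C.7, Proposition~\ref{prop:z} applies to each equation in \eqref{eq:three}, and
\[
\hat\beta\lab-\beta^*=A\,\Pn[(1+\xi)u]+o_p(n^{-1/2}),\qquad
\hat\gamma\lab-\hat\gamma\all=B\,\Pn[\xi v]+o_p(n^{-1/2}).
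\]
The second difference is $O_p(n^{-1/2})$, so replacing $\widehat V$ by $V$ costs $o_p(n^{-1/2})$. Hence
\[
\tilde\beta(\widehat V)-\beta^*=A\,\Pn[u+\xi(u-A^{-1}VBv)]+o_p(n^{-1/2}).
\]
The two special cases are $V=0$ and $V=AKB^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:excess}]
Since $\xi$ has mean zero and is independent of $(u,\omega)$, the terms $u$ and $\xi(u-\omega)$ in \eqref{eq:if} are uncorrelated, and for every augmenting function $\omega$,
\begin{equation}\label{eq:twophase}
\Sigma(\omega)=A\{\Var(u)+\kappa\Var(u-\omega)\}A\T .
\end{equation}
The residual $u-Kv$ is uncorrelated with $v$, because $C_{12}-KC_{22}=0$. If it is also uncorrelated with $\omega$, then $\Var(u-\omega)=\Var(u-Kv)+\Var(\omega-Kv)$, which gives \eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:lab} and \ref{cor:opt}]
Take $\omega=0$ and $\omega=A^{-1}VBv$ in \eqref{eq:excess}. In the first case, $\Var(Kv)=C_{12}C_{22}^{-1}C_{12}\T$. As $\kappa>0$, $C_{22}\succ0$, and $A$ is nonsingular, the gain vanishes exactly when $C_{12}=0$.
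\end{proof}

This completes the proof of the main result.

\subsection{Results for \texttt{PPI} and its extensions}
\begin{proof}[Proof of Proposition~\ref{prop:ppi}]
Write $\hat\beta=\hat\beta(\widehat W)$ and $\rho_n=n^{-1/2}+\|\hat\beta-\beta^*\|$, and let
\[
S(\beta)=\phi(\Yhat,X;\beta)-\E\phi(\Yhat,X;\beta^*),\qquad
\psi(\beta)=(1+\xi)\phi(Y,X;\beta)-W\xi S(\beta).
\]
Then $\psi$ is tame at $\beta^*$, it has the same mean and mean Jacobian as $\phi(Y,X;\cdot)$, and $\psi(\beta^*)=u+\xi(u-Ws)$. By Proposition~\ref{prop:z}, it suffices to show that $\Pn\psi(\hat\beta)=o_p(\rho_n)$.

We may assume $\pi_n>0$, which has probability tending to one. The weights $R/\pi_n-1$ average to zero, so $\phi(\Yhat,X;\beta)$ can be replaced by $S(\beta)$ in \eqref{eq:ppi}. Multiply that equation by $\pi_n/\pi$ and use $(R-\pi_n)/\pi=\xi-\Pn\xi$ to obtain
\[
\Pn\psi(\hat\beta)=(\widehat W-W)\,\Pn[\xi S(\hat\beta)]-(\Pn\xi)\,\widehat W\,\Pn S(\hat\beta).
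\]
Both $S$ and $\xi S$ are tame and have mean zero at $\beta^*$. By \eqref{eq:tame}, their averages at $\hat\beta$ are $O_p(n^{-1/2})+O_p(1)\|\hat\beta-\beta^*\|=O_p(\rho_n)$. Their coefficients are $o_p(1)$, so the right-hand side is $o_p(\rho_n)$. Finally, \eqref{eq:twophase} gives the variance difference $\kappa A\{\Var(u)-\Var(u-Ws)\}A\T$, which expands to the stated formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
The hypotheses give $\E(u-Kv\mid X)=0$. The vector $s-v$ is square-integrable by C.1, and it equals $X\{g(X\T\gamma^*)-g(X\T\beta^*)\}$ plus a constant, a function of $X$ alone. So $u-Kv$ is uncorrelated with $s-v$ as well as with $v$, and hence with $Ws$. Take $\omega=Ws$ in \eqref{eq:excess}.
\end{proof}

\end{document}
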